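# A Sample-Mean Proof of Finite-Shot Concentration for the Locality-Aware Natural-Gradient Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum natural gradient (QNG) preconditions a variational circuit with a metric that must be estimated from finitely many measurements. Naved, Xie, Szpankowski, and Grama introduced a sparse surrogate for this metric and proved that its classical-shadow estimator concentrates in operator norm. The estimator contains a sum over dependent pairs of snapshots, which their proof controls with a Bernstein inequality for U-statistics. We give a proof that needs no inequality for dependent sums. One algebraic identity writes the error of each entry as a centered sample mean, a product of two centered sample means, and a remainder that is $O(1/N)$ on every dataset of $N$ snapshots. The textbook inequalities for independent averages then give the theorem after a single union bound. The hypotheses, variance parameter, and logarithmic factor are unchanged, and the two constants improve from $4(\sqrt2+\sqrt3)$ and $64/3$ to $8\sqrt2$ and $20$. We also recover the accompanying sample-complexity and convergence guarantees.

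## 1 Introduction

A variational quantum algorithm tunes the parameters $\theta\in\mathbb R^p$ of a circuit so that its output state $\rho(\theta)$ has small cost $C(\theta)$. QNG [17] adapts the gradient step to the geometry of these states through the quantum Fisher information matrix (QFIM). Because the full matrix is expensive to measure, Naved et al. [14] replace it with a truncated and masked surrogate, and estimate all retained entries from one set of classical shadows [10]. Their main theorem [14, Theorem 5.1] bounds the operator-norm error of this estimate.

The difficulty in that theorem is dependence. Each entry of the surrogate contains a product of two expectations. Its unbiased estimator averages over all pairs of distinct snapshots, and overlapping pairs are dependent. The proof in [14, Appendix E] symmetrizes the kernel of this average, bounds the variance of the symmetrized kernel, and rescales it to $[0,1]$. It then invokes a Bernstein inequality for U-statistics [15], converts the effective sample size $\lfloor N/2\rfloor$ to $N$, and combines the result with a separate bound for the linear term.

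We remove the pair average by algebra before making any probabilistic estimate. It differs from the product of two sample means by $O(1/N)$, which the theorem can absorb. Expanding that product around the true means leaves a linear term, which needs a variance-sensitive bound, and a quadratic term, for which boundedness is enough. The argument consists of this identity (Lemma 4.1) and the proof of Theorem 5.1. It uses no lemma from [14], and the standard facts it relies on are proved in Appendix A.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 derives the error identity. Section 5 proves the concentration theorem and its companion guarantees, and Section 6 compares the two proofs.

## 2 Related Work

The surrogate, its estimator, and the statements in Section 5 are due, up to constants, to Naved et al. [14]. Theirs is the only earlier proof of the concentration theorem that we know. The U-statistic inequality they take from Peel et al. [15] goes back to Hoeffding [9]. It is proved by splitting the sample into disjoint pairs, averaging over permutations, and applying Jensen's inequality to the moment generating function; Pitcan [16] gives an exposition. Wang et al. [18] remove the resulting floor in the sample size, and Ai et al. [1] do so for sampling without replacement. Arcones [2] and Maurer [12] obtain bounds governed by the first-order variance. These results treat general kernels, whereas we use the fact that the present kernel is a product.

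The ingredients of our proof are classical. The linear term is the first-order projection of Hoeffding [8]. The remainder is written using the pairwise-difference formula for a sample covariance, whose variance case appears, for example, in Maurer and Pontil [13]. The closest arguments come from masked covariance estimation. Bickel and Levina [3] pass from entrywise errors to the operator norm through row sums, a step that both [14] and this paper follow. Levina and Vershynin [11, Remark 4] absorb a product of sample-mean errors into the $1/N$ term of their Gaussian bound. Our contribution is to show that this elementary treatment applies to the cross-fit shadow estimator and gives the full theorem of [14], including its explicit constants for every $N\ge2$.

Matrix concentration offers another approach to related problems. Chen et al. [5] use it for masked sample covariances, and Hayashi [7] for covariances of selected shadow outputs. Only scalar inequalities are needed here.

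## 3 Background and Setup

### 3.1 Surrogate metric and shadow estimator

Fix an iteration and condition on its parameter vector. Write $\rho$ for the circuit's output state and $\langle O\rangle=\operatorname{tr}(\rho O)$. For $j\in[p]$, let $G_j$ be the Hermitian operator obtained by propagating the $j$th gate generator to the end of the circuit and discarding its Pauli terms of weight greater than $k$. This operator is denoted $\widetilde G^{(k)}_{j,t}$ in [14].

The active set is $\mathcal A=\{j:G_j\ne0\}$, which we take to be nonempty. The mask $\Omega\subseteq\mathcal A\times\mathcal A$ consists of the diagonal and the pairs whose generators have intersecting supports. Thus $\Omega$ is symmetric and $|\mathcal A|\le|\Omega|$. Let $d_\Omega$ be the largest number of mask entries in one row. All these objects are deterministic under our conditioning.

A snapshot measures each qubit of a fresh copy of $\rho$ in an independent, uniformly random Pauli basis. It returns $\hat\rho_s=\bigotimes_i(3\Pi_{s,i}-I)$, where $\Pi_{s,i}$ projects onto the outcome observed on qubit $i$. The snapshots $\hat\rho_1,\dots,\hat\rho_N$ are i.i.d. with mean $\rho$ ([10]; see Appendix A.1). Define the real features

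$$
x_s(j)=\operatorname{tr}(G_j\hat\rho_s),\qquad
z_s(j,l)=\operatorname{tr}\!\big(\tfrac12\{G_j,G_l\}\hat\rho_s\big),
$$

and put $\mu_j=\mathbb E\,x_1(j)=\langle G_j\rangle$. A bar denotes the average over $s=1,\dots,N$.

The surrogate and its estimator are the symmetric $\mathcal A\times\mathcal A$ matrices that vanish off $\Omega$ and, for $(j,l)\in\Omega$, are given by

$$
\begin{aligned}
F^{(\Omega)}_{jl}&=4\big(\langle\tfrac12\{G_j,G_l\}\rangle-\langle G_j\rangle\langle G_l\rangle\big)=4\big(\mathbb E\,z_1(j,l)-\mu_j\mu_l\big),\\
\widehat F^{(\Omega)}_{jl}&=4\Big(\bar z(j,l)-\frac1{N(N-1)}\sum_{s\ne r}x_s(j)\,x_r(l)\Big).
\end{aligned}\tag{1}
$$

### 3.2 Variance and range parameters

We use exactly the parameters of [14, Equation (12) and Appendix E.1]. For $(j,l)\in\Omega$, set

$$
V_{1,jl}=\mu_l^2\operatorname{var}\big(x_1(j)\big),\qquad
V_{2,jl}=\mu_j^2\operatorname{var}\big(x_1(l)\big),\qquad
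V_{3,jl}=\operatorname{var}\big(x_1(j)x_2(l)\big),
$$

$$
V^{\rm sym}_{jl}=\operatorname{var}\big(z_1(j,l)\big),\qquad
V^{\rm prod}_{jl}=2\,(V_{1,jl}+V_{2,jl}+V_{3,jl}).
$$

Let $B_A$ and $B_{\rm sym}$ be constants with $|x_s(j)|\le B_A$ for $j\in\mathcal A$ and $|z_s(j,l)|\le B_{\rm sym}$ for $(j,l)\in\Omega$. Define

$$
V_\star=\max_{(j,l)\in\Omega}\max\{V^{\rm sym}_{jl},V^{\rm prod}_{jl}\},\qquad
B_\star=\max\{B_{\rm sym},B_A^2\}.\tag{2}
$$

### 3.3 Concentration of sample means

**Lemma 3.1** (Hoeffding and Bernstein inequalities [9, 4])**.** *Let $Y_1,\dots,Y_N$ be i.i.d. real random variables with $|Y_s|\le K$ and variance $\sigma^2$, and let $u>0$. Each of the following inequalities fails with probability at most $2e^{-Nu}$:*

$$
|\bar Y-\mathbb EY_1|\le K\sqrt{2u},\tag{3}
$$

$$
|\bar Y-\mathbb EY_1|\le\sigma\sqrt{2u}+\tfrac23Ku.\tag{4}
$$

The usual short proof is recalled in Appendix A.2.

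## 4 Reduction to Sample Means

For $(j,l)\in\Omega$, define the single-snapshot variable

$$
w_s(j,l)=z_s(j,l)-\mu_l\,x_s(j)-\mu_j\,x_s(l).\tag{5}
$$

It involves the unknown means and is used only in the analysis.

**Lemma 4.1** (Error identity)**.** *Let $N\ge2$ and $(j,l)\in\Omega$. For every dataset,*

$$
\tfrac14\big(\widehat F^{(\Omega)}_{jl}-F^{(\Omega)}_{jl}\big)
=\big(\bar w(j,l)-\mathbb E\,w_1(j,l)\big)-\big(\bar x(j)-\mu_j\big)\big(\bar x(l)-\mu_l\big)+R_{jl},\tag{6}
$$

*where $|R_{jl}|\le2B_\star/N$ and $R_{jj}\ge0$.*

*Proof.* Write $x_s=x_s(j)$ and $y_s=x_s(l)$, and define

$$
R_{jl}=\bar x\bar y-\frac{\sum_{s\ne r}x_sy_r}{N(N-1)}
=\frac{(N-1)\sum_sx_sy_s-\sum_{s\ne r}x_sy_r}{N^2(N-1)}
=\frac{\sum_{s<r}(x_s-x_r)(y_s-y_r)}{N^2(N-1)}.
$$

The last sum has $N(N-1)/2$ terms. Each has absolute value at most $4B_\star$, and each is a square when $j=l$. This proves both claims about $R_{jl}$.

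By Equation (1), the left side of Equation (6) equals $(\bar z-\mathbb Ez_1)-(\bar x\bar y-\mu_j\mu_l)+R_{jl}$. Substituting

$$
\bar x\bar y-\mu_j\mu_l=\mu_l(\bar x-\mu_j)+\mu_j(\bar y-\mu_l)+(\bar x-\mu_j)(\bar y-\mu_l)
$$

gives the identity. □

## 5 Concentration and Convergence Guarantees

### 5.1 Finite-shot error

**Theorem 5.1** (Operator-norm concentration)**.** *Let $N\ge2$ and $\delta\in(0,1)$, and put $L=\log(4|\Omega|/\delta)$. With probability at least $1-\delta$,*

$$
\big\|\widehat F^{(\Omega)}-F^{(\Omega)}\big\|_{\rm op}
\le d_\Omega\left[8\sqrt2\,\sqrt{\frac{V_\star L}{N}}+20\,\frac{B_\star L}{N}\right].\tag{7}
$$

Theorem 5.1 of [14] is the same statement with the larger constants $C_1=4(\sqrt2+\sqrt3)$ and $C_2=64/3$ in place of $8\sqrt2$ and $20$.

*Proof.* Put $u=L/N$. Equation (5) gives $|w_s(j,l)|\le3B_\star$. By the triangle inequality for standard deviations,

$$
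\sqrt{\operatorname{var}\big(w_1(j,l)\big)}\le\sqrt{V^{\rm sym}_{jl}}+\sqrt{V_{1,jl}}+\sqrt{V_{2,jl}}
\le\sqrt{V^{\rm sym}_{jl}}+\sqrt{2(V_{1,jl}+V_{2,jl})}\le2\sqrt{V_\star}.\tag{8}
$$

Apply Equation (4) to each $w(j,l)$ and Equation (3) to each $x(j)$. These are $|\Omega|+|\mathcal A|\le2|\Omega|$ inequalities, and each fails with probability at most $2e^{-L}=\delta/(2|\Omega|)$. Hence, with probability at least $1-\delta$,

$$
|\bar w(j,l)-\mathbb E\,w_1(j,l)|\le2\sqrt{2V_\star u}+2B_\star u
\quad\text{and}\quad
|\bar x(j)-\mu_j|\le\sqrt{2B_\star u}
$$

hold for all $(j,l)\in\Omega$ and all $j\in\mathcal A$, respectively.

On this event, the last two terms of Equation (6) together have absolute value at most $3B_\star u$:

- If $j\ne l$, the product has absolute value at most $2B_\star u$. Also $|\Omega|\ge2$, so $L>\log8>2$ and $|R_{jl}|\le B_\star u$.
- If $j=l$, both $(\bar x(j)-\mu_j)^2$ and $R_{jj}$ lie in $[0,2B_\star u]$, since $L>1$. They enter with opposite signs.

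Every entry of $\widehat F^{(\Omega)}-F^{(\Omega)}$ therefore has absolute value at most $4\big(2\sqrt{2V_\star u}+5B_\star u\big)$. This matrix is symmetric, so its operator norm is at most its largest absolute row sum. Each row has at most $d_\Omega$ nonzero entries, which gives Equation (7). □

**Corollary 5.2** (Sample complexity)**.** *Let $\varepsilon>0$. The operator-norm error is at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$
N\ge\max\left\{2,\ \frac{512\,V_\star d_\Omega^2L}{\varepsilon^2},\ \frac{40\,B_\star d_\Omega L}{\varepsilon}\right\}.
$$

*Proof.* Under this condition, each of the two terms in Equation (7) is at most $\varepsilon/2$. □

*Remark* 5.3 (The leading term). The proof uses $V_\star$ only through Equation (8). It therefore gives Equation (7) with the first term in brackets replaced by $4\sqrt{2v_\star L/N}$, where $v_\star=\max_{(j,l)\in\Omega}\operatorname{var}(w_1(j,l))$. Moreover, independence of the snapshots gives

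$$
V_{3,jl}=V_{1,jl}+V_{2,jl}+\operatorname{var}\big(x_1(j)\big)\operatorname{var}\big(x_1(l)\big),
$$

so $2(V_{1,jl}+V_{2,jl})\le V_\star/2$. Using this in Equation (8) lowers the constant $8\sqrt2$ to $4(1+\sqrt2)$.

### 5.2 Descent and convergence

For completeness, we also derive the optimization guarantees [14, Theorems 5.3 and 5.4]. As in [14], the argument is the standard one for smooth stochastic optimization [6]. We shorten it only by treating the active and inactive parameters together.

Restore the iteration index $t$, and fix $\theta^0$. Let $M_t=\widehat F^{(\Omega)}_t+\lambda I$ be the regularized estimate on the active set, and let $g^t=\nabla C(\theta^t)$. With the active coordinates listed first, the hybrid update is

$$
\theta^{t+1}=\theta^t-P_t(g^t+\xi^t),\qquad
P_t=\begin{pmatrix}\eta_{\rm qng}M_t^{-1}&0\\0&\eta_{\rm sgd}I\end{pmatrix}.
$$

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\theta^t,M_t]$. As in [14], the gradient noise satisfies $\mathbb E_t\xi^t=0$ and $\mathbb E_t\|\xi^t\|_2^2\le\sigma_g^2$.

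**Theorem 5.4** (Descent and convergence to a stationary neighborhood)**.** *Let $C$ be $\beta$-smooth, let $0<m\le\Lambda_{\max}$, and take $0<\eta_{\rm qng}\le m/\beta$ and $0<\eta_{\rm sgd}\le1/\beta$. Put*

$$
\Sigma=\frac{\beta\sigma_g^2}{2}\max\left\{\frac{\eta_{\rm qng}^2}{m^2},\eta_{\rm sgd}^2\right\},\qquad
\eta_{\min}=\min\left\{\frac{\eta_{\rm qng}}{\Lambda_{\max}},\eta_{\rm sgd}\right\}.
$$

*At any iteration with $mI\preceq M_t\preceq\Lambda_{\max}I$,*

$$
\mathbb E_t\,C(\theta^{t+1})\le C(\theta^t)-\tfrac12\,g^{t\top}P_tg^t+\Sigma.\tag{9}
$$

*If these spectral bounds hold almost surely for all $t<T$, and $C\ge C_{\inf}$, then*

$$
\min_{0\le t<T}\mathbb E\|g^t\|_2^2\le\frac{2\big(C(\theta^0)-C_{\inf}\big)}{T\eta_{\min}}+\frac{2\Sigma}{\eta_{\min}}.\tag{10}
$$

The statements in [14] have a sum in place of the maximum in $\Sigma$, so they follow from these.

*Proof.* Smoothness and $\mathbb E_t\xi^t=0$ give

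$$
\mathbb E_t\,C(\theta^{t+1})\le C(\theta^t)-g^{t\top}P_tg^t+\tfrac\beta2\,g^{t\top}P_t^2g^t+\tfrac\beta2\|P_t\|_{\rm op}^2\,\sigma_g^2.
$$

The last term is at most $\Sigma$. Since $0\prec P_t\preceq I/\beta$, we have $\beta P_t^2\preceq P_t$, and Equation (9) follows. Now use $P_t\succeq\eta_{\min}I$, take expectations, and sum over $t<T$:

$$
\frac{\eta_{\min}}2\sum_{t<T}\mathbb E\|g^t\|_2^2\le C(\theta^0)-C_{\inf}+T\Sigma.
$$

Bounding the minimum by the average gives Equation (10). □

## 6 Discussion

The concentration theorem for the locality-aware surrogate follows from one identity and the concentration of independent averages. Table 1 compares this argument with the original. Both proofs use Bernstein's inequality for a sample mean, a union bound, and a row-sum estimate. The saving is in the treatment of dependence. The U-statistic inequality, the permutation argument behind it, and the steps needed to apply it are replaced by Lemma 4.1 and Hoeffding's inequality for a sample mean.

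| | Naved et al. [14] | This paper |
|---|---|---|
| Tail bounds used | Bernstein for means and for U-statistics | Bernstein and Hoeffding for means |
| Pair average | Symmetrized, rescaled, and bounded using [15] | Eliminated by algebra |
| Lemmas specific to the estimator | Five (E.1–E.5) | One deterministic identity |
| Effective sample size | $\lfloor N/2\rfloor$, then $N/3$ | $N$ |
| Constants $(C_1,C_2)$ | $\approx(12.59,\ 21.33)$ | $\approx(11.31,\ 20)$ |

Table 1: Ingredients of the two proofs of Theorem 5.1.

The proof uses only that the snapshots are i.i.d. and that their features are bounded and unbiased. It therefore applies unchanged to the covariance surrogate of a mixed state, and to other measurement ensembles with these properties. As in [14], the theorem controls sampling error only. The biases introduced by truncation and masking are separate, and the convergence guarantee remains conditional on spectral bounds for the preconditioner.

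## A Background

The two arguments below are standard; see [10] and [4, Chapter 2]. We include them to keep the paper self-contained.

### A.1 Unbiasedness of a snapshot

For one qubit, the expected snapshot is $\Phi(\rho)=\frac13\sum_\Pi\operatorname{tr}(\Pi\rho)(3\Pi-I)$, where the sum runs over the six Pauli eigenprojectors. The linear map $\Phi$ fixes $I$ and each of the three Pauli matrices, so it is the identity. For $n$ qubits, the expected snapshot is $\Phi^{\otimes n}(\rho)=\rho$.

### A.2 Proof of Lemma 3.1

*Proof.* We may assume $\sigma>0$. Let $\psi(\tau)=\log\mathbb E\,e^{\tau(Y_1-\mathbb EY_1)}$. We claim that

$$
\psi(\tau)\le\frac{v\tau^2}{2(1-c\tau)}\qquad(\tau>0,\ c\tau<1)\tag{11}
$$

holds both for $(v,c)=(K^2,0)$ and for $(v,c)=(\sigma^2,2K/3)$.

For the first pair, $\psi(0)=\psi'(0)=0$, and $\psi''(\tau)$ is the variance of $Y_1$ under an exponentially tilted law, hence at most $K^2$. For the second, the bounds $\log a\le a-1$, $|Y_1-\mathbb EY_1|\le2K$, and $q!\ge2\cdot3^{q-2}$ give

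$$
\psi(\tau)\le\sum_{q\ge2}\frac{\tau^q\sigma^2(2K)^{q-2}}{q!}\le\frac{\sigma^2\tau^2}{2}\sum_{i\ge0}\Big(\frac{2K\tau}3\Big)^i.
$$

By independence and Markov's inequality, $\bar Y-\mathbb EY_1$ exceeds $(\psi(\tau)+u)/\tau$ with probability at most $e^{-Nu}$. Choose $1/\tau=c+\sqrt{v/(2u)}$. By Equation (11), this threshold is at most $\sqrt{2vu}+cu$. Applying the same bound to $-Y_s$ gives Equations (3) and (4). □
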